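# Global Learning of Supervised PageRank Takes Time $2^{\Theta(R^2/(\alpha\varepsilon))}$ under Gap-ETH, and Less for Smoother Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex problem of learning Supervised PageRank in the form given by Bogolubsky et al. (2016). A squared hinge ranking loss, here normalized by the number of comparisons, is minimized over a Euclidean ball of radius $R\le 0.99$ around the all-ones vector. The known methods have only local guarantees. We give a deterministic method which finds a feasible point with loss within $\varepsilon$ of the global minimum in time $2^{O(R^2/(\alpha\varepsilon))}$ times a polynomial, where $\alpha$ is the damping factor. The exponent depends neither on the graphs nor on the number of features. If the minimum is zero, the exponent is $O(R^2/(\alpha\sqrt\varepsilon))$. For $\alpha\le1/2$ and small $\varepsilon$, both exponents are optimal up to a constant factor under the Gap Exponential Time Hypothesis (Gap-ETH).

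For fixed $\alpha$ and $R$, we then show that smoother losses, convex or not, admit faster randomized methods. A Lipschitz second derivative gives time $2^{\tilde O(\varepsilon^{-2/3})}$, and the power $2/3$ is optimal under Gap-ETH. A Lipschitz third derivative gives $2^{\tilde O(\varepsilon^{-3/5})}$. In this last case a gap remains: under a hypothesis on noisy 3XOR, we prove that the power cannot be below $4/7$.

## 1. INTRODUCTION

Supervised PageRank ranks the vertices of a graph by the stationary distribution of a random walk. The restart and transition probabilities are built from features of vertices and edges, and the coefficients of the features are fitted to assessors' judgments [1, 18]. The resulting problem is not convex.

Bogolubsky et al. [2] obtained convergence rates for it. Their gradient method finds an approximately stationary point. Their gradient-free method finds an approximate minimizer provided that the loss is convex on the feasible ball. By scale invariance, this assumption holds only when the loss is constant (Remark 1). So the cost of finding the best model has remained unknown.

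If the transition probabilities of different pages can be chosen independently, linear objectives of PageRank can be optimized in polynomial time [6]. Shared parameters destroy this structure, and the related problem of optimizing a stochastic controller is NP-hard [14]. Grid search is exponential in the number of features. Dimension-free global methods are known for other models with bounded norm. Zhang et al. [17] minimize Lipschitz losses of a linear predictor in time $2^{\tilde O(1/\varepsilon^2)}$. Goel et al. [7] obtain $2^{O(1/\varepsilon^2)}$ for small ReLU networks and $2^{\tilde O(1/\varepsilon)}$ for realizable data, with conditional lower bounds.

We determine the global complexity of the problem from [2] under Gap-ETH, and we show how it changes with the loss. The table gives the logarithm of the running time for additive error $\varepsilon$, ignoring a polynomial factor in that time.

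| Loss | Upper bound | Lower bound |
|---|---|---|
| squared hinge, as in [2] | $O(R^2/(\alpha\varepsilon))$ | the same (Gap-ETH) |
| squared hinge, zero minimum | $O(R^2/(\alpha\sqrt\varepsilon))$ | the same (Gap-ETH) |
| Lipschitz second derivative | $\tilde O(\varepsilon^{-2/3})$ | $\Omega(\varepsilon^{-2/3})$ (Gap-ETH) |
| Lipschitz third derivative | $\tilde O(\varepsilon^{-3/5})$ | $\Omega(\varepsilon^{-1/2})$ (Gap-ETH), $\varepsilon^{-4/7+o(1)}$ (noisy 3XOR) |

The first two rows assume $R\le0.99$, and their lower bounds assume $\alpha\le1/2$ and small $\varepsilon$. In the last two rows $\alpha$, $R$ and the loss are fixed, and the lower bounds hold for particular losses in the class. Every method returns a single parameter vector inside the given ball.

The first method covers the ball by convex cells on which the scores are almost affine. The number of cells does not depend on the dimension. This gives a provable substitute for the local convexity assumed in [2].

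The second method uses derivatives up to order three. It rests on a feedback between the second and third derivatives at a global minimizer. If the Hessian of the Lagrangian is small on an ellipsoid, global optimality forces the cubic term to be small there too. A small cubic term can be replaced by a quadratic one after a cheap random guess. This yields a new ellipsoid on which the Hessian is smaller still. The power $3/5$ comes from the fixed point of this recursion.

Several ingredients are borrowed. Likelihood ratios of trajectories are standard in the analysis of policy gradients [16]. Enumerating perceptron-like updates, and encoding assignments by coordinates of size $n^{-1/2}$, appear in [3, 7]. Bounding the third derivative of a non-negative function by the second and fourth goes back to Fefferman and Phong [5]. Random guesses for cubic forms were used by Khot and Naor [8], and our Gaussian shift argument is the one behind the dual Sudakov inequality. The final rounding follows Nemirovski [11].

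Sections 2 and 3 define the model and the problem. Section 4 states two lemmas on the scores. Sections 5 and 6 present the two methods, each first in a general setting and then for the learning problem. Section 7 contains the lower bounds and Section 8 concludes. Proofs are in the Appendix.

## 2. MODEL DESCRIPTION

For each query $q$ in a finite set $Q$, we are given a directed graph $\Gamma_q$ with a seed set $U_q$. Seed vertices carry non-negative feature vectors $\mathbf V_i$, and edges carry non-negative feature vectors $\mathbf E_{vi}$. We pad them with zeros so that all lie in $\mathbb R^m$. For a positive vector $\varphi\in\mathbb R^m$, set
$$
[\pi_q^0]_i=\frac{\langle\varphi,\mathbf V_i\rangle}{\sum_{i'\in U_q}\langle\varphi,\mathbf V_{i'}\rangle}\quad(i\in U_q),\qquad
[P_q]_{vi}=\frac{\langle\varphi,\mathbf E_{vi}\rangle}{\sum_{i':v\to i'}\langle\varphi,\mathbf E_{vi'}\rangle}\quad(v\to i).
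$$
The denominators are assumed positive. A vertex without outgoing edges has the row $\pi_q^0$, and all other entries are zero. For a damping factor $\alpha\in(0,1)$, the score vector $\pi_q(\varphi)$ solves
$$
\pi_q=\alpha\pi_q^0+(1-\alpha)P_q^T\pi_q. \tag{2.1}
$$

Equivalently, draw $\tau$ with $\Pr[\tau=t]=\alpha(1-\alpha)^{t-1}$ for $t\ge1$. Make one step according to $\pi_q^0$ from an auxiliary state $0$, and then $\tau-1$ steps according to $P_q$. The final vertex has law $\pi_q$.

A step from a state $v$ selects its target $i$ with probability proportional to $\langle\varphi,a_{vi}\rangle$, where $a_{vi}$ is the appropriate feature vector. We refine the step so that it selects a pair $(i,j)$ with probability proportional to $\varphi_j[a_{vi}]_j$, and we say that it *uses feature $j$*. Let $\bar a_v$ be $\sum_i a_{vi}$ normalized to a probability vector. If step $t$ of a trajectory $\omega$ leaves $v_t$ and uses $J_t$, then $\omega$ has probability
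$$
p_\varphi(\omega)=p_{\mathbf 1}(\omega)\prod_{t=1}^{\tau}\frac{\varphi_{J_t}}{\langle\varphi,\bar a_{v_t}\rangle}. \tag{2.2}
$$

The *usage vector* $w_q(\varphi)$ is the probability vector with entries
$$
[w_q(\varphi)]_j=\alpha\,\mathbb E\,\#\{t\le\tau:J_t=j\}
=\alpha\frac{\varphi_j[\bar a_0]_j}{\langle\varphi,\bar a_0\rangle}+(1-\alpha)\sum_v[\pi_q]_v\frac{\varphi_j[\bar a_v]_j}{\langle\varphi,\bar a_v\rangle}.
$$
We write $w(\varphi)$ for its average over $q$.

## 3. LOSS-MINIMIZATION PROBLEM STATEMENT

Each query has a list $A_q$ of at most $r$ comparisons $(i,i',b)$. Such a comparison asks that $i'$ be ranked above $i$ with margin $b\in[0,1]$. For a loss $\ell:\mathbb R\to\mathbb R$ and a radius $R\in(0,1)$, the problem is
$$
f^*=\min_{\varphi\in\Phi}f(\varphi),\qquad
f(\varphi)=\frac1{r|Q|}\sum_{q\in Q}\sum_{(i,i',b)\in A_q}\ell\big([\pi_q(\varphi)]_i-[\pi_q(\varphi)]_{i'}+b\big), \tag{3.1}
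$$
where $\Phi=\{\varphi:\|\varphi-\mathbf 1\|_2\le R\}$. For the squared hinge $\ell(z)=z_+^2$, this is the objective of [2] divided by $r$. The experiments in [2] use this ball with $R=0.99$.

We call $\ell$ *$k$-smooth* if its derivative of order $k-1$ is locally Lipschitz. Thus $z_+^2$ is 2-smooth and $z_+^3$ is 3-smooth, while the square, logistic and sigmoid losses are 4-smooth.

We count arithmetic operations. Evaluating $\ell$ or a derivative, or drawing a Gaussian number, has unit cost. The symbol $\mathrm{poly}$ denotes a polynomial in the input size and the logarithm of the inverse accuracy. Randomized methods must succeed with probability at least $2/3$.

**Remark 1.** If $f$ is differentiable and convex on $\Phi$, then it is constant there. Indeed, $f$ is invariant under scaling, so $g=\nabla f(\varphi)$ is orthogonal to $\varphi$. At an interior point and for small $s,t>0$, convexity gives
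$$
f(\varphi+tg)=f\big((1+s)(\varphi+tg)\big)\ge f(\varphi)+(1+s)t\|g\|_2^2 .
$$
Letting $t\to0$ with $s$ fixed shows that $g=0$.

## 4. DEPENDENCE OF THE SCORES ON THE PARAMETERS

The first lemma bounds the linearization error on the whole ball, using only the usage vector at the base point.

**Lemma 1.** *For all $\psi,\varphi\in\Phi$ and $h=\varphi-\psi$,*
$$
\|\pi_q(\varphi)-\pi_q(\psi)-D\pi_q(\psi)h\|_1\le\frac{2}{\alpha(1-R)^2}\sum_j[w_q(\psi)]_j\,h_j^2 .
$$

The second lemma concerns higher derivatives. A $C^k$ function $F$ on $[-1,1]^N$ has *summable derivatives of order $k$*, with constant $B\ge1$, if the following holds. For every $u^0$ in the cube there is a vector $w\ge0$ with $\sum_iw_i\le1$ such that
$$
\sum_{i_2,\dots,i_j}|\partial_i\partial_{i_2}\cdots\partial_{i_j}F(u)|\le Bw_i
\quad\text{for all } i,\ \ 1\le j\le k,\ \ \|u-u^0\|_\infty\le1/B. \tag{4.1}
$$
We also admit $C^{k-1}$-limits of such functions with the same $B$ and $w$. Derivatives of order $k$ will be used only to bound Taylor remainders, and those bounds pass to the limit.

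**Lemma 2.** *Fix $\alpha,R\in(0,1)$ and a $k$-smooth loss, $k\in\{3,4\}$. Let $F(u)=f(\mathbf 1+Ru)$.*

*(a) $F$ has summable derivatives of order $k$, with $B$ depending only on $\alpha,R,\ell$. The vector $w$ is computable in polynomial time.*

*(b) For $\varepsilon\in(0,1/2)$, one can select in polynomial time at most $\varepsilon^{-O(1)}$ coordinates such that setting the others to zero changes $F$ by at most $\varepsilon$ on the unit ball.*

Both lemmas are proved in Appendix A.

## 5. A FIRST-ORDER GLOBAL METHOD

### 5.1. GENERAL FRAMEWORK

Let $w$ be an arbitrary map from $\Phi$ to probability vectors. For $\rho>0$, define the convex *cell* of a point $\psi\in\Phi$ by
$$
X(\psi)=\Big\{\varphi\in\Phi:\ \sum_j[w(\psi)]_j(\varphi_j-\psi_j)^4\le300\rho^4\Big\}.
$$

**Algorithm 1 (covering).**

1. Start with the node $\mathbf 1$, of cost $0$.
2. At a node $\psi$ of cost $c$, sort the coordinates by non-increasing $[w(\psi)]_j$.
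3. Take all integers $s,t\ge1$ with $c+st^2\le R^2/\rho^2$, all sets $I$ of $s$ coordinates among the first $s2^t$, and all choices of signs. For each choice, create the child $\psi+t\rho\sum_{j\in I}\pm e_j$, of cost $c+st^2$.
4. Discard the children outside $\Phi$ and process the others in the same way. Output all retained nodes.

**Theorem 1.** *Algorithm 1 creates at most $3\cdot32^{R^2/\rho^2}$ nodes. The cells of the retained nodes cover $\Phi$.*

### 5.2. SOLVING THE LEARNING PROBLEM

**Algorithm 2.**

1. Given $\eta>0$, run Algorithm 1 with the usage vector and $\rho^2=\alpha(1-R)^2\eta/105$.
2. For each node $\psi$, replace every $\pi_q$ in (3.1) by its linearization at $\psi$. Approximately minimize the resulting convex function $f_\psi$ over $X(\psi)$.
3. Among the points found, output the point $\hat\varphi$ with the least value of $f$.

**Theorem 2.** *Algorithm 2 is deterministic and takes*
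$$
2^{O\left(R^2/(\alpha(1-R)^2\eta)\right)}\,\mathrm{poly}
$$
*operations. For the squared hinge, its output $\hat\varphi\in\Phi$ satisfies*
$$
\sqrt{f(\hat\varphi)}\le\sqrt{f^*}+\eta .
$$
*For any convex 1-Lipschitz loss, it satisfies $f(\hat\varphi)\le f^*+\eta$.*

For the squared hinge we have $f^*\le4$. Hence $\eta=\varepsilon/5$ gives additive error $\varepsilon$ for any $\varepsilon\le1$. If $f^*=0$, then $\eta=\sqrt\varepsilon$ suffices. Theorems 1 and 2 are proved in Appendix B.

## 6. A HIGHER-ORDER GLOBAL METHOD

### 6.1. GENERAL FRAMEWORK

We minimize a function $F$ with summable derivatives of order $k$ over the Euclidean unit ball of $\mathbb R^N$. At a query point, the oracle returns the value of $F$, its derivatives of order less than $k$, and the vector $w$ from (4.1). The class contains, for example, all polynomials of fixed degree whose coefficients have bounded absolute sum.

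After adding a dummy coordinate, we may minimize over the unit sphere. One trial of the method is outlined below and specified in Appendix C.

**Algorithm 3 (one trial, with an integer parameter $K$).**

1. Guess a minimizer $u^*$ to within $K^{-1/2}$ in each coordinate, and guess its Lagrange multiplier. Form the Taylor model $\mathcal L$ of the Lagrangian, of degree $k-1$.
2. Construct an ellipsoid containing $u^*$.
3. Draw a Gaussian point adapted to the ellipsoid, and linearize $\nabla\mathcal L$ at it. Use the condition $\nabla\mathcal L(u^*)\approx0$ to construct the next ellipsoid. Do this once if $k=3$, and $O(\ln K)$ times if $k=4$.
4. Move from the last center to the sphere by semidefinite rounding.

**Theorem 3.** *Let $k\in\{3,4\}$, $\gamma_3=2/3$ and $\gamma_4=3/5$. Let $F$ have summable derivatives of order $k$ with constant $B$, and let $\varepsilon\in(0,1/2)$. Repeated trials of Algorithm 3 find, with probability at least $2/3$, an $\varepsilon$-minimizer of $F$ in the unit ball. The number of operations and oracle calls is at most*
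$$
\exp\big(C\varepsilon^{-\gamma_k}\ln^3(2N/\varepsilon)\big),
$$
*where $C$ depends only on $B$.*

### 6.2. SOLVING THE LEARNING PROBLEM

Lemma 2(b) reduces the dimension to $N=\varepsilon^{-O(1)}$. By Lemma 2(a), the restricted function satisfies (4.1). Its derivatives are computed by differentiating the linear system (2.1). Applying Lemma 2(b) and Theorem 3, each with accuracy $\varepsilon/2$, gives the following result.

**Theorem 4.** *Fix $\alpha,R\in(0,1)$ and a loss, not necessarily convex. A randomized method finds $\hat\varphi\in\Phi$ with $f(\hat\varphi)\le f^*+\varepsilon$ in*

- *$2^{\tilde O(\varepsilon^{-2/3})}\,\mathrm{poly}$ operations if the loss is 3-smooth;*
- *$2^{\tilde O(\varepsilon^{-3/5})}\,\mathrm{poly}$ operations if the loss is 4-smooth.*

*Here $\tilde O$ hides powers of $\ln(1/\varepsilon)$ and constants depending on $\alpha,R,\ell$.*

## 7. LOWER BOUNDS

We use two hypotheses, both for randomized algorithms.

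**Gap-ETH** [4, 9]. For some $c,\gamma_0>0$, no algorithm with running time $2^{cn}$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a $\gamma_0$-fraction of the clauses.

**Noisy 3XOR hypothesis.** Draw $\lceil n^{3/2}\rceil$ independent uniform triples $(i,j,l)$ of distinct indices from $\{1,\dots,n\}$, each with a random sign. In the null case the signs are uniform. In the planted case they have means $n^{-1/4+\zeta}z_iz_jz_l$, for a hidden uniform $z\in\{\pm1\}^n$. The hypothesis states that for every $\sigma>0$ there is $\zeta\in(0,1/4)$ for which the two cases cannot be distinguished in time $2^{n^{1-\sigma}}$.

The second hypothesis is an average-case assumption and is less established than the first. At these parameters, the trade-off of the Kikuchi hierarchy gives time $2^{n^{1-4\zeta+o(1)}}$. See [10, 12, 15] for this trade-off and for low-degree evidence that it is optimal.

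**Theorem 5.** *Assume Gap-ETH. There is $c>0$ with the following property. Let $\alpha\in(0,1/2]$, $R\in(0,1)$ and $\beta\in[0,c]$ be rational numbers, possibly depending on $n$ and computable in time $n^{O(1)}$. Suppose that $1/\alpha\le n^{O(1)}$ and $R^2/\alpha\le n$, and put*
$$
\eta=\frac{cR^2}{\alpha n}.
$$
*Consider instances of (3.1) of size $n^{O(1)}$ with the squared hinge, $r=1$, zero margins and $f^*\le\beta^2$. No algorithm finds $\varphi\in\Phi$ with $f(\varphi)\le(\beta+\eta)^2$ on all these instances in time $2^{cn}$.*

Since $n=cR^2/(\alpha\eta)$, the exponent in Theorem 2 is optimal jointly in $\alpha$, $R\le0.99$ and $\eta$ in this range. The choices $\beta=c$ and $\beta=0$ give the first two rows of the table.

**Theorem 6.** *Fix $\alpha,R\in(0,1)$, and consider finding $\varphi\in\Phi$ with $f(\varphi)\le f^*+\varepsilon$.*

*(a) For $\ell(z)=z_+^3$, Gap-ETH excludes time $2^{o(\varepsilon^{-2/3})}\,\mathrm{poly}$.*

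*(b) Let $\ell\in C^1$ satisfy $\ell'(b)>0$ for some $b\in[0,1]$. Then Gap-ETH excludes time $2^{o(\varepsilon^{-1/2})}\,\mathrm{poly}$.*

*(c) For the losses in (b), the noisy 3XOR hypothesis excludes time $2^{O(\varepsilon^{-4/7+\sigma})}\,\mathrm{poly}$ for every $\sigma>0$.*

The proofs are in Appendix D.

## 8. DISCUSSION AND CONCLUSIONS

Under Gap-ETH, the optimal power of $1/\varepsilon$ in the exponent is $1$ for the squared hinge and $2/3$ for the cubed hinge. These values suggest the rule $2/k$ for $k$-smooth losses. Under the noisy 3XOR hypothesis this rule fails at $k=4$, where the power lies in $[4/7,3/5]$. We have not determined its exact value.

The Euclidean constraint is essential. On the box $[1/2,3/2]^m$, the reduction of Appendix D.2 works with a constant $\theta$. So under Gap-ETH a small constant accuracy already takes time $2^{\Omega(m)}$ there.

Our guarantees are additive and concern the normalized loss. The constants in the exponents are large, and we make no claim about practical performance.

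## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 1

All expectations refer to the walk with parameter $\psi$. Put $x_j=h_j/\psi_j$, and let $\bar x_v=\langle h,\bar a_v\rangle/\langle\psi,\bar a_v\rangle$. Then $\bar x_v$ is the mean of $x_J$ for a step from $v$. By (2.2), the likelihood ratio is
$$
\Lambda=\frac{p_\varphi}{p_\psi}=\prod_{t\le\tau}\frac{1+x_{J_t}}{1+\bar x_{v_t}}.
$$
Let $Z=\sum_{t\le\tau}(x_{J_t}-\bar x_{v_t})$. We have $\mathbb E\Lambda=1$. Also $\mathbb EZ=0$, because $\tau$ is integrable and independent of the steps.

The inequalities $\Lambda-1\ge\ln\Lambda$, $\ln(1+\bar x)\le\bar x$ and $\ln(1+x)\ge x/(1+x)$ give
$$
\Lambda-1-Z\ge-\sum_{t\le\tau}\frac{x_{J_t}^2}{1+x_{J_t}}=-\sum_{t\le\tau}\frac{h_{J_t}^2}{\varphi_{J_t}\psi_{J_t}}.
$$
The left side has mean zero, so its mean absolute value is twice the mean of its negative part. Therefore
$$
\mathbb E|\Lambda-1-Z|\le\frac2{\alpha(1-R)^2}\sum_j[w_q(\psi)]_jh_j^2 .
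$$
Let $i(\omega)$ be the final vertex. Then $\pi_q(\varphi)-\pi_q(\psi)=\mathbb E[(\Lambda-1)e_{i(\omega)}]$. The vector $\mathbb E[Ze_{i(\omega)}]$ is linear in $h$, and it approximates this difference within the displayed bound. Hence it equals $D\pi_q(\psi)h$, and the lemma follows. ∎

### A.2. Proof of Lemma 2

Constants here depend only on $\alpha,R,\ell$. Put $\kappa=(1+R)/(1-R)$. By mollifying $\ell$, we may assume that $\ell\in C^k$.

(a) For a symmetric tensor $A$, let $s_i(A)$ be the absolute sum of the entries with first index $i$. For a trajectory, put
$$
\nu_i=\sum_{t\le\tau}\big(1_{\{J_t=i\}}+[\bar a_{v_t}]_i\big),\qquad\text{so that}\quad\sum_i\nu_i=2\tau .
$$
By (2.2),
$$
D^j\ln p_\varphi=(-1)^{j-1}(j-1)!\sum_{t\le\tau}\left(\frac{e_{J_t}^{\otimes j}}{\varphi_{J_t}^j}-\frac{\bar a_{v_t}^{\otimes j}}{\langle\varphi,\bar a_{v_t}\rangle^j}\right),
$$
and so $s_i(D^j\ln p_\varphi)\le C\nu_i$. The tensor $D^jp_\varphi/p_\varphi$ is a sum of boundedly many products of at most $j$ such tensors. Hence $s_i(D^jp_\varphi)\le Cp_\varphi\tau^3\nu_i$ for $j\le4$.

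Let $\psi=\mathbf 1+Ru^0$. If $\|\varphi-\psi\|_\infty$ is below a small constant, then (2.2) gives $p_\varphi\le(1+\alpha/2)^\tau p_\psi$. Consequently
$$
s_i(D^jp_\varphi)\le C(1+\alpha)^\tau p_\psi\,\nu_i .
$$
Since $(1-\alpha)(1+\alpha)=1-\alpha^2$, the measure $(1+\alpha)^\tau p_\psi$ is a constant multiple of the trajectory law with damping factor $\alpha^2$. Let $w'_q$ be the usage vector of that walk at $\psi$. A step from $v$ uses feature $i$ with probability at least $[\bar a_v]_i/\kappa$. Thus
$$
\sum_\omega s_i(D^jp_\varphi(\omega))\le C[w'_q]_i .
$$
The summable majorant also justifies termwise differentiation.

So the derivatives of every score difference in query $q$ satisfy $s_i\le C[w'_q]_i$ and have absolute sum at most $C$. By the chain rule, the same holds after composition with $\ell$. Averaging proves (4.1), with $w$ equal to the average of the $w'_q$.

(b) The formula for $D\pi_q$ in Appendix A.1 gives $|\partial_jF(u)|\le C[w(\mathbf 1+Ru)]_j$. Trajectories with $\tau\le t_0$ satisfy $p_\varphi\le\kappa^{t_0}p_{\mathbf 1}$. Hence $w(\varphi)$ is at most $\kappa^{t_0}w(\mathbf 1)$ plus a non-negative vector with sum $\alpha\mathbb E[\tau;\tau>t_0]$.

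Keep the $N$ coordinates with the largest $[w(\mathbf 1)]_j$. The other entries of $w(\mathbf 1)$ have Euclidean norm at most $N^{-1/2}$. Integrating along a segment shows that setting these coordinates to zero changes $F$ by at most
$$
C\big(\kappa^{t_0}N^{-1/2}+\mathbb E[\tau;\tau>t_0]\big).
$$
This is at most $\varepsilon$ for suitable $t_0=O(\ln(1/\varepsilon))$ and $N=\varepsilon^{-O(1)}$. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 1

*The number of nodes.* For given $s$ and $t$, a node has at most $\binom{s2^t}{s}2^s\le(e2^{t+1})^s$ children. Moreover,
$$
\sum_{t\ge1}\sum_{s\ge1}\big(e2^{t+1}32^{-t^2}\big)^s<\frac23 .
$$
So the sum of $32^{-\mathrm{cost}}$ over the nodes of depth $d$ is at most $(2/3)^d$, and its sum over all nodes is at most $3$. Every cost is at most $R^2/\rho^2$, which gives the count.

*The covering property.* Fix $\varphi\in\Phi$. We descend from the root while maintaining two conditions at the current node $\psi$:

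- each $\psi_j$ lies between $1$ and $\varphi_j$;
- $\|\varphi-\psi\|_2^2+\rho^2\,\mathrm{cost}(\psi)\le R^2$.

They imply that the node lies in $\Phi$ and respects the cost limit.

Number the coordinates so that $w_j=[w(\psi)]_j$ is non-increasing. Put $h=\varphi-\psi$ and $I_t=\{j:|h_j|\ge t\rho\}$. Suppose that for some $t\ge1$ and $l\le m$ the set $I=I_t\cap\{1,\dots,l\}$ has size $s\ge2^{-t}l$. Then one of the children moves each coordinate in $I$ by $t\rho$ towards $\varphi$. Each corresponding $h_j^2$ decreases by at least $t^2\rho^2$. So both conditions persist, and we pass to that child.

The descent ends at a node where no such $t$ and $l$ exist. With $w_{m+1}=0$, summation by parts gives
$$
\sum_{j\in I_t}w_j=\sum_{l=1}^m(w_l-w_{l+1})\,|I_t\cap\{1,\dots,l\}|\le2^{-t}\sum_{l=1}^ml(w_l-w_{l+1})=2^{-t}.
$$
Therefore $\sum_jw_jh_j^4\le\rho^4\sum_{t\ge0}(t+1)^42^{-t}=300\rho^4$, that is, $\varphi\in X(\psi)$. ∎

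### B.2. Proof of Theorem 2

Let $\varphi\in X(\psi)$, and let $\delta_q$ be the left side of the inequality in Lemma 1. By that lemma and Jensen's inequality,
$$
\Big(\frac1{|Q|}\sum_q\delta_q^2\Big)^{1/2}\le\frac{2}{\alpha(1-R)^2}\Big(\sum_j[w(\psi)]_jh_j^4\Big)^{1/2}\le\frac{35\rho^2}{\alpha(1-R)^2}=\frac\eta3 .
$$
Linearization changes each score difference in query $q$ by at most $\delta_q$. For the squared hinge, the triangle inequality gives $|\sqrt f-\sqrt{f_\psi}|\le\eta/3$ on the cell. For a 1-Lipschitz loss, we get $|f-f_\psi|\le\eta/3$.

Minimize the convex function $\sqrt{f_\psi}$, or $f_\psi$ in the second case, to accuracy $\eta/3$. Each cell contains a ball of radius $\min\{\rho,R\}/2$, so the ellipsoid method does this in polynomial time. By Theorem 1, some cell contains a global minimizer. The point found in that cell has error at most $\eta$. The count in Theorem 1 gives the running time. ∎

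## Appendix C. Proof of Theorem 3

Constants $C$ depend only on $B$ and may change from line to line. We include the dummy coordinate in $N$ and give it weight zero. Put $L=\ln(2N)$, take an integer $K\ge CL$, and let $\rho=K^{-1/2}$.

We use the following inequality [13, Theorem 4.1]. For symmetric $d\times d$ matrices $A_i$ and independent standard Gaussian or Rademacher variables $g_i$,
$$
\Pr\Big[\Big\|\sum_i g_iA_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2\|\sum_i A_i^2\|}\Big). \tag{C.1}
$$

### C.1. The initial guess and localizers

Let $u^*$ minimize $F$ on the unit sphere. Then $\nabla F(u^*)+\mu^*u^*=0$ for some $|\mu^*|\le B$.

Let $u^0$ be $u^*$ rounded towards zero to multiples of $\rho$. The integer vector $u^0/\rho$ has squared norm at most $K$. It is therefore a sum of $K$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$. We guess $u^0$, together with a number $\mu$ such that $|\mu-\mu^*|\le K^{-2}$. This succeeds with probability $e^{-O(KL)}$, and we assume from now on that it has.

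Take $w$ from (4.1) at $u^0$, and write $\|h\|_w^2=\sum_iw_ih_i^2$. The Cauchy–Schwarz inequality gives, for $2\le j\le k$ and $\|u-u^0\|_\infty\le1/B$,
$$
|D^jF(u)[h_1,\dots,h_j]|\le B\|h_1\|_w\|h_2\|_w\prod_{i>2}\|h_i\|_\infty . \tag{C.2}
$$
Let $\tilde F$ be the Taylor polynomial of degree $k-1$ at $u^0$. Set
$$
\mathcal L=\tilde F+\tfrac\mu2\|\cdot\|_2^2,\qquad \mathcal L^*=F+\tfrac{\mu^*}2\|\cdot\|_2^2,\qquad H=D^2\mathcal L(u^*),\qquad T=D^3\mathcal L .
$$
The tensor $T$ is constant and known. It is zero if $k=3$.

Let $X_0=\{u:\|u\|_2\le1,\ \|u-u^0\|_\infty\le2\rho\}$. Consider a closed convex set $X$ with $u^*\in X\subset X_0$. A *center* of $X$ is a point $c\in X$ which minimizes $\|c\|_2^2$ over $X$ to within $K^{-4}$. Put $\Delta=1-\|c\|_2^2$ and $h^*=u^*-c$. Comparing $c$ with the midpoint of $c$ and $u^*$ gives
$$
\|h^*\|_2^2\le2\Delta+4K^{-4}.
$$
Whenever $\Delta\le K^{-4}$, the trial stops and outputs $c$, whose error is at most $3BK^{-2}$. Otherwise, the identity $2\langle c,h^*\rangle+\|h^*\|_2^2=\Delta$ and the definition of $X_0$ yield
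$$
\|h^*\|_2^2\le6\Delta,\qquad|\langle c,h^*\rangle|\le3\Delta,\qquad\langle u^*,h^*\rangle\ge\Delta/2,\qquad\|h^*\|_\infty\le3\rho . \tag{C.3}
$$
Thus the quadratic form
$$
G_c(h)=K\|h\|_w^2+\frac{\|h\|_2^2}{\Delta}+\frac{\langle c,h\rangle^2}{\Delta^2}
$$
satisfies $G_c(h^*)\le24$.

A *localizer of level $\lambda$* is such a center $c$ together with a norm $\|h\|_M=(h^TMh)^{1/2}$ for which
$$
\|h^*\|_M\le1,\qquad G_c(h)\le123\|h\|_M^2,\qquad|H[h,h]|\le\lambda\|h\|_M^2\quad\text{for all }h .
$$
A center of $X_0$ with $\|h\|_M^2=G_c(h)/123$ is a localizer of constant level.

For any localizer, $\|h\|_M\le1$ implies $\|h\|_2\le C$ and $\|h\|_w\le C\rho$. For such $h$, Taylor's formula, (C.2) and $\nabla\mathcal L^*(u^*)=0$ give
$$
|D\mathcal L(u^*)[h]|\le CK^{-k/2}. \tag{C.4}
$$
If $k=4$, they also give
$$
|(H-D^2\mathcal L^*(u^*))[h,h]|\le CK^{-2},\qquad|(T-D^3F(u^*))[h,h,h]|\le CK^{-3/2}. \tag{C.5}
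$$

### C.2. Global optimality bounds the cubic term

Let $\|T\|_{F,M}$ be the Frobenius norm of $T$ in an $M$-orthonormal basis.

**Lemma C.1.** *Let $k=4$. For a localizer of level $\lambda\ge K^{-2}$, we have $\|T\|_{F,M}^2\le C\sqrt{\lambda/K}$.*

**Proof.** Put $T^*=D^3F(u^*)$. We first show that
$$
|T^*[h,h,h]|\le C\sqrt{\lambda/K}\qquad\text{whenever }\|h\|_M\le1 . \tag{C.6}
$$
By (C.2), the third and fourth derivatives of $F$ are at most $C/K$ on $M$-unit vectors. This proves (C.6) unless $\sqrt{\lambda K}\le s_0$, where $s_0$ is a small constant. We now treat that case.

The bound on $G_c(h)$ and (C.3) give $|\langle u^*,h\rangle|\le|\langle c,h\rangle|+\|h^*\|_2\|h\|_2\le C\Delta$. Hence the vector
$$
h'=h-\frac{\langle u^*,h\rangle}{\langle u^*,h^*\rangle}h^*
$$
is orthogonal to $u^*$ and differs from $h$ by a bounded multiple of $h^*$. In particular, $\|h'\|_M\le C$. Since $\|h^*\|_\infty\le3\rho$, (C.2) gives
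$$
|T^*[h,h,h]-T^*[h',h',h']|\le CK^{-3/2}\le C\sqrt{\lambda/K}.
$$

For $|s|\le s_0$ and $t\ge0$, consider
$$
\|u^*+sh'-th^*\|_2^2-1=\|sh'-th^*\|_2^2-2t\langle u^*,h^*\rangle .
$$
This is non-negative at $t=0$, and it is at most $\Delta(C(s^2+t^2)-t)$. For small $s_0$, it therefore vanishes at some $t=O(s^2)$.

For this $t$, put $z=sh'-th^*$. Then $u^*+z$ lies on the sphere and $\|z\|_M\le C|s|$. For small $s_0$, (C.2) applies on the segment from $u^*$ to $u^*+z$. Also $T^*[z,z,z]=s^3T^*[h',h',h']+O(s^4/K)$. Global optimality and (C.5) now give
$$
0\le\mathcal L^*(u^*+z)-\mathcal L^*(u^*)\le C\lambda s^2+\frac{s^3}6T^*[h',h',h']+\frac{Cs^4}K .
$$
Taking $s=\pm\sqrt{\lambda K}$ proves (C.6).

By (C.5) and polarization, $|T[h_1,h_2,h_3]|\le C\sqrt{\lambda/K}$ for all $M$-unit vectors. Finally,
$$
\|T\|_{F,M}^2=\sum_{i,j,l}T_{ijl}\;T[M^{-1}e_i,M^{-1}e_j,M^{-1}e_l].
$$
Here $\sum|T_{ijl}|\le B$ by (4.1), and $\|M^{-1}e_i\|_M^2\le123$ because $M\succeq I/123$. ∎

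### C.3. Improving a localizer

**Lemma C.2.** *Suppose we have a localizer and a number $\sigma\ge\max\{\|T\|_{F,M},K^{1-k/2}\}$. Put $\delta=C\sigma\sqrt L/K$ with $C$ large enough. With probability at least $e^{-K/2}/2$, a polynomial-time procedure either stops with a center having $\Delta\le K^{-4}$, or produces a localizer $(c^+,M^+)$ of level $246\delta$ such that*
$$
|T[u^*-c^+,h,h]|\le369\,\delta\|h\|_{M^+}^2\quad\text{for all }h. \tag{C.7}
$$

**Proof.** We use affine coordinates in which $c=0$ and $M=I$, and write $|\cdot|$ for the norm in them. Thus $|u^*|\le1$. The set $X_0$, centers and the forms $G_c$ keep their original meaning.

Let $T_i=T[e_i,\cdot,\cdot]$, and define
$$
S=\sum_iT_i^2,\qquad Y=I+\frac K{\sigma^2}S,\qquad v=\frac1K\sum_iT[e_i,e_i,\cdot].
$$
Then $\operatorname{tr}S\le\sigma^2$. For $\xi\sim\mathcal N(0,I/K)$, each of the following events has probability at least $7/8$:
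$$
|S^{1/2}\xi|\le\frac{3\sigma}{\sqrt K},\qquad|T[\xi,\xi,\cdot]-v|\le\frac{4\sigma}K,\qquad\|Y^{-1/2}T[\xi,\cdot,\cdot]Y^{-1/2}\|\le\delta . \tag{C.8}
$$
The first two follow from Markov's inequality, since the second moments are at most $\sigma^2/K$ and $2\sigma^2/K^2$. The third follows from (C.1), because
$$
\frac1K\sum_i(Y^{-1/2}T_iY^{-1/2})^2\preceq\frac1KY^{-1/2}SY^{-1/2}\preceq\frac{\sigma^2}{K^2}I .
$$

The set $E$ defined by (C.8) is symmetric about the origin. Draw $y\sim\mathcal N(0,I/K)$. A change of density gives
$$
\Pr[y-u^*\in E]=e^{-K|u^*|^2/2}\,\mathbb E\big[1_E(\xi)\cosh(K\langle\xi,u^*\rangle)\big]\ge\tfrac12e^{-K/2}.
$$
Assume that $\xi=y-u^*$ lies in $E$. Put $\hat H=D^2\mathcal L(y)$, and define the known affine map
$$
g(u)=\nabla\mathcal L(y)+\hat H(u-y)+v/2 .
$$
Since $\mathcal L$ has degree at most three, $\nabla\mathcal L(u^*)-g(u^*)=(T[\xi,\xi,\cdot]-v)/2$. Together with (C.4), this gives $|g(u^*)|\le\delta$.

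Let $X$ be the convex set of $u\in X_0$ satisfying
$$
|u|\le2,\qquad|S^{1/2}(u-y)|\le\frac{6\sigma}{\sqrt K},\qquad|g(u)|\le2\delta,\qquad\|Y^{-1/2}T[u-y,\cdot,\cdot]Y^{-1/2}\|\le2\delta .
$$
The point $u^*$ satisfies these four constraints with the right sides halved. Compute a center $c^+$ of $X$. If the trial does not stop, set
$$
\|h\|_{M^+}^2=\frac1{123}\Big(G_{c^+}(h)+h^TYh+\frac{|\hat Hh|^2}{\delta^2}\Big).
$$
For $h=u^*-c^+$, the three terms are at most $24$, $9+81$ and $9$. Hence $\|u^*-c^+\|_{M^+}\le1$. Since $H=\hat H-T[\xi,\cdot,\cdot]$,
$$
|H[h,h]|\le\frac\delta2\Big(|h|^2+\frac{|\hat Hh|^2}{\delta^2}\Big)+\delta\,h^TYh\le246\,\delta\|h\|_{M^+}^2 .
$$
The last constraint defining $X$ gives $|T[u^*-c^+,h,h]|\le3\delta\,h^TYh$, which implies (C.7).

It remains to justify the computation of $c^+$. On the successful event, the norm of $M$ in the original coordinates grows by a factor of at most $K^{O(1)}$ per application, and there will be $O(\ln K)$ applications. The slack at $u^*$ then shows that $X$ contains a ball of radius $\exp(-O(\ln^2K))$. So the ellipsoid method finds a center in polynomial time. ∎

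### C.4. Returning to the sphere

**Lemma C.3.** *Let $\mathcal A(h)=\sum_ih_iA_i$ be an injective linear map into symmetric matrices of size $O(N)$. Suppose that $\|c\|_2<1$ and that some unit vector $u^*$ satisfies $\|\mathcal A(u^*-c)\|\le1$. Then in polynomial time, with probability at least $1/2$, one finds a unit vector $\hat u$ with $\|\mathcal A(\hat u-c)\|\le C\sqrt L$.*

**Proof.** Put $\Delta=1-\|c\|_2^2$, $a(h)=2\langle c,h\rangle/\Delta$ and $b(h)=\|h\|_2^2/\Delta$. Let $\Psi$ be the matrix of the quadratic form $a^2+b$. At $h^*=u^*-c$ we have $a+b=1$, so $a^2+b\ge3/4$.

Consider maximizing $\operatorname{tr}(\Psi W)$ subject to $W\succeq0$ and $\sum_{i,j}W_{ij}A_iA_j\preceq I$. The matrix $h^*(h^*)^T$ is feasible. So we can compute a feasible $W$ with value at least $1/2$.

Let $O$ be an orthogonal matrix which diagonalizes $W^{1/2}\Psi W^{1/2}$. Put $h=W^{1/2}Og$, where $g$ is a Rademacher vector. Then $h^T\Psi h=\operatorname{tr}(\Psi W)\ge1/2$ for every $g$. The matrix $\mathcal A(h)$ is a Rademacher series with variance $\sum_{i,j} W_{ij}A_iA_j\preceq I$. By (C.1), its norm is at most $C\sqrt L$ with probability at least $1/2$.

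Change the sign of $h$ if needed so that $a(h)\ge0$. Since $a(2h)^2+b(2h)\ge2$, one of the non-negative numbers $a(2h)$ and $b(2h)$ is at least $1$. Thus $\|c+2h\|_2\ge1$. Let $\hat u$ be the point where the segment from $c$ to $c+2h$ meets the sphere. ∎

### C.5. Completion of the proof

If $k=3$, apply Lemma C.2 once with $\sigma=K^{-1/2}$. Then $\delta=C\sqrt L\,K^{-3/2}$.

If $k=4$, Lemma C.1 allows $\sigma=C(\lambda/K)^{1/4}$. Each application of Lemma C.2 then changes the level by the rule
$$
\lambda\mapsto C\sqrt L\,K^{-5/4}\lambda^{1/4}.
$$
The fixed point is $\lambda_\infty=C^{4/3}L^{2/3}K^{-5/3}\ge K^{-2}$. We start from a constant level above it, and each application divides $\ln(\lambda/\lambda_\infty)$ by four. After $O(\ln K)$ applications, $\delta\le CL^{2/3}K^{-5/3}$.

In either case, let $(c,M)$ be the last localizer. The norm
$$
\|h\|_\star=\max\Big\{\|h\|_M,\ \frac{\|h\|_\infty}{3\rho},\ \frac{\|M^{-1/2}T[h,\cdot,\cdot]M^{-1/2}\|}{369\,\delta}\Big\}
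$$
is the operator norm of a block-diagonal symmetric matrix of size $O(N)$ which depends linearly on $h$. By (C.3) and (C.7), $\|u^*-c\|_\star\le1$. Lemma C.3 gives a unit vector $\hat u$ such that $z=\hat u-u^*$ satisfies $\|z\|_\star\le C\sqrt L$.

Both $\hat u$ and $u^*$ lie on the sphere, so
$$
\tilde F(\hat u)-\tilde F(u^*)=D\mathcal L(u^*)[z]+\tfrac12H[z,z]+\tfrac16T[z,z,z]\le C\delta L^{3/2}.
$$
Both points are within $C\sqrt{L/K}\le1/B$ of $u^0$ in the maximum norm. By (C.2), $|F-\tilde F|\le C(L/K)^{k/2}$ at each of them. Altogether,
$$
F(\hat u)-F(u^*)\le CL^3K^{-1/\gamma_k}.
$$

Choose $K=\lceil(CL^3/\varepsilon)^{\gamma_k}\rceil$. A trial succeeds with probability at least $\exp(-CK\ln(NK))$. Run $2\exp(CK\ln(NK))$ trials, cutting each off after the polynomial time that a successful trial needs. Output the best feasible point found, without its dummy coordinate. Since $3\gamma_k\le2$, this gives the stated bound. ∎

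## Appendix D. Proofs for Section 7

### D.1. Polynomials as score differences

We use one vertex feature and $2n+1$ edge features. The coefficients of the edge features are $\varphi_0$ and $\varphi_{i,\pm}$ for $1\le i\le n$. Put
$$
x_i=\frac{\varphi_{i,+}-\varphi_{i,-}}{\varphi_{i,+}+\varphi_{i,-}} .
$$
A vertex whose two outgoing edges have features $e_{i,+}$ and $e_{i,-}$ tosses a $\pm1$ coin with mean $x_i$.

Every $x$ with $\|x\|_2\le R/\sqrt2$ is attained in $\Phi$, by taking $\varphi_{i,\pm}=1\pm x_i$. Conversely, every $\varphi\in\Phi$ gives $\|x\|_2\le R$. Indeed, the distance from $(1,1)$ to the line spanned by $(1+x_i,1-x_i)$ is $\sqrt2|x_i|/\sqrt{1+x_i^2}\ge|x_i|$.

For odd $d$, let $\mathrm{maj}_d(x)$ be the mean of the majority of $d$ independent coins with mean $x$. Put $y_i=\mathrm{maj}_d(x_i)$.

**Lemma D.1.** *Let $p$ be a polynomial of degree at most four whose rational coefficients have absolute sum at most one. In time polynomial in $d$ and the size of $p$, one can construct a query with two vertices $v_\pm$ such that, for all positive $\varphi$,*
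$$
[\pi]_{v_+}-[\pi]_{v_-}=\chi\,p(y),\qquad\chi=(1-\alpha)^{4d+2}.
$$

**Proof.** Add two cancelling constant terms to make the absolute sum exactly one. The only seed vertex has one edge per term, with feature vector $e_0$ times the absolute value of the coefficient.

Each term is followed by a layered graph which makes $d$ fresh tosses for each of its factors. A vertex of this graph records the current count and the product of the previous majorities. Single edges with feature $e_0$ pad this part to length $4d$. One more edge leads to $v_+$ or $v_-$, according to the product of the majorities and the sign of the coefficient. Both $v_\pm$ have a loop as their only outgoing edge.

The walk makes at least $4d+2$ transitions with probability $\chi$. Given that it does, its final sign has mean $p(y)$. ∎

For Theorem 5, let $d$ be the largest odd integer not exceeding $1/\alpha$. Since $\alpha\le1/2$, we have $d\ge1/(3\alpha)$ and $\chi\ge4^{-5}$. Also
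$$
\mathrm{maj}_d'(x)=d\binom{d-1}{(d-1)/2}2^{1-d}(1-x^2)^{(d-1)/2}\ge\frac{\sqrt d}3\qquad\text{if }dx^2\le1 .
$$
The condition $R^2/\alpha\le n$ ensures that $dx^2\le1$ for $|x|\le R/\sqrt{2n}$. Hence all of $[-\theta,\theta]^n$ is attained by $y$ whenever $\theta\le R/(8\sqrt{\alpha n})$. Fix a rational $\theta$ between this bound and half of it. Then $\theta\le1/8$.

For Theorem 6, take $d=1$, so that $y=x$. Fix a rational square $\theta\le R/(8\sqrt n)$ of order $n^{-1/2}$.

### D.2. Proof of Theorem 5

We pass to not-all-equal clauses. Replace each clause $a\vee b\vee c$ by $\mathrm{NAE}(a,b,z)$ and $\mathrm{NAE}(\neg z,c,z_0)$, where $z$ is a new variable and $z_0$ is common to all clauses. By symmetry we may take $z_0$ to be false. Then the two new clauses can be satisfied together exactly when the old one holds. So Gap-ETH also holds for not-all-equal formulas. We again write $n$ for the number of variables and $\gamma_0\le1$ for the gap.

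For a clause, let $l_1,l_2,l_3$ be the values $\pm y_i$ of its literals, and put
$$
s=\theta^2+l_1l_2+l_2l_3+l_3l_1,\qquad t=\max_i(|l_i|-\theta)_+ .
$$
We use three facts.

1. If $y\in\{\pm\theta\}^n$ satisfies the clause, then $s=t=0$.
2. If the signs of $y$ violate the clause, then $s\ge\theta^2$. Here zeros are assigned signs arbitrarily.
3. Always $s\ge-2\theta t-t^2$, since a multilinear function on a cube is minimized at a vertex.

Let $\beta'\in[0,1/4]$. For each clause, apply Lemma D.1 to the polynomial $(\beta'+s)/4$, to the six polynomials $(\pm l_i-\theta)/4$, and twice to the zero polynomial. Give each of these nine queries the single comparison $(v_+,v_-,0)$. For $\ell(z)=z_+^k$, this gives
$$
f=\frac{(\chi/4)^k}9\,\bar\Xi,\qquad\Xi=(\beta'+s)_+^k+\sum_{i=1}^3(|l_i|-\theta)_+^k, \tag{D.1}
$$
where $\bar\Xi$ is the average of $\Xi$ over the clauses.

Take $k=2$ and $\beta'=12\beta/\chi$. For small $c$ we have $\beta'\le\gamma_0/8$. If the formula is satisfiable, then Fact 1 gives $f^*\le\beta^2$.

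Now suppose that every assignment violates a $\gamma_0$-fraction of the clauses. By Fact 3 and convexity, every clause satisfies
$$
\Xi\ge\beta'^2-2\beta'(2\theta t+t^2)+t^2\ge\beta'^2-8\beta'^2\theta^2 .
$$
By Fact 2, a violated clause satisfies $\Xi\ge(\beta'+\theta^2)^2$. Hence, for every $\varphi$,
$$
\bar\Xi\ge\beta'^2+\gamma_0(2\beta'\theta^2+\theta^4)-8\beta'^2\theta^2\ge(\beta'+\gamma_0\theta^2/2)^2 .
$$
Thus $\sqrt{f^*}\ge\beta+\chi\gamma_0\theta^2/24$. Since $\theta^2\ge R^2/(256\alpha n)$, this exceeds $\beta+\eta$ when $c$ is small.

To distinguish the two kinds of formulas, run the supposed algorithm with its time limit and test whether its output satisfies $f\le(\beta+\eta)^2$. For small $c$, this contradicts Gap-ETH. ∎

### D.3. Proof of Theorem 6(a) and (b)

(a) Use (D.1) with $k=3$ and $\beta'=a\sqrt\theta$, where $a=\gamma_0/27$. A satisfiable formula gives a point with $\bar\Xi=\beta'^3$. Writing $t=\theta u$, we find that every clause satisfies
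$$
\Xi\ge\beta'^3+\theta^3\big(u^3-3a^2(2u+u^2)\big)\ge\beta'^3-27a^3\theta^3 .
$$
Indeed, the bracket is non-negative for $u\ge3a$, and it is at least $-9a^2u$ for $u\le3a$. A violated clause satisfies $\Xi\ge\beta'^3+3a^2\theta^3$.

So the two kinds of formulas are separated by a gap of at least $(3\gamma_0-27a)a^2\theta^3=2\gamma_0a^2\theta^3$ in $\bar\Xi$. An accuracy $\varepsilon$ of order $n^{-3/2}$ distinguishes them, which proves (a).

(b) Let $p$ be as in Lemma D.1. Apply that lemma to $c_1p$ and use the single comparison $(v_+,v_-,b)$. Then $f=\ell(b+c_1\chi p(x))$. Choose the constant $c_1>0$ so that $\ell'\ge\ell'(b)/2$ on $[b-c_1,b+c_1]$. An $\varepsilon$-minimizer of $f$ then minimizes $p(x)$ over $\Phi$ to within $O(\varepsilon)$.

Take for $p$ the average of $s^2/16$ over the clauses. By Facts 1 and 2, its minimum is zero for a satisfiable formula and at least $\gamma_0\theta^4/16$ for the other kind. An accuracy of order $n^{-2}$ distinguishes them. ∎

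### D.4. Proof of Theorem 6(c)

Let $\bar m=\lceil n^{3/2}\rceil$ and $L=\ln n$. For the random ordered triples $(i_a,j_a,l_a)$ with signs $s_a$, define
$$
T[x,x',x'']=\sum_{a=1}^{\bar m}s_a\,x_{i_a}x'_{j_a}x''_{l_a}.
$$

**Lemma D.2.** *In the null case, with probability $1-o(1)$, all $x$ with $\|x\|_2\le1$ satisfy*
$$
|T[x,x,x]|\le CL^8n^{-1/4}+\sqrt n\,\|x\|_4^4 .
$$

**Proof.** First consider three non-zero vectors in $\{0,\pm1\}^n$ with support sizes $n_1\le n_2\le n_3$. Let $A$ be the absolute value of $T$ on them, in any order. With probability $1-o(1)$, the following bounds hold for all such vectors simultaneously:
$$
A\le C\big(n^{-1/4}\sqrt{Ln_1n_2n_3}+Ln_3\big),\qquad A\le C\big(n^{-1/2}n_1n_2+Ln_2\big),\qquad A\le C\sqrt n\,n_1 .
$$

For the first bound, the sum has independent centered terms bounded by one, and its variance is $O(n^{-3/2}n_1n_2n_3)$. Apply Bernstein's inequality and a union bound over at most $(2n)^{3n_3}$ choices, and use $n_3\le n$.

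For the second, count the triples whose two corresponding positions lie in the two smaller supports. This count has mean $O(n^{-1/2}n_1n_2)$. Apply Chernoff's inequality and a union bound over at most $n^{2n_2}$ pairs of supports.

The third bound holds because every index occurs in $O(\sqrt n)$ triples. The failure probabilities can be made small enough to sum over all sizes and orders.

The geometric mean of $Ln_3$ and $n^{-1/2}n_1n_2$ is $n^{-1/4}\sqrt{Ln_1n_2n_3}$. So the three bounds together imply
$$
A\le C\big(n^{-1/4}\sqrt{Ln_1n_2n_3}+L\nu\big),\qquad\nu=\min\{n_2,\sqrt n\,n_1\}. \tag{D.2}
$$

Now expand the absolute values of the coordinates of $x$ in binary, to precision $n^{-3}$. Truncation changes $T[x,x,x]$ by $O(n^{-3/2})$. The truncated vector is a sum of $O(L)$ vectors of the form $t\cdot z$ with $z\in\{0,\pm1\}^n$. Put $V=\|x\|_4^4$. A summand with scale $t_i$ and support size $n_i$ satisfies $t_i^2n_i\le1$ and $t_i^4n_i\le V$.

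For three summands, ordered by support size, we have $t_1t_2t_3\sqrt{n_1n_2n_3}\le1$. Since $n_1\ge\nu/\sqrt n$ and $n_2,n_3\ge\nu$, we also have
$$
\nu\,t_1t_2t_3\le\nu\Big(\frac{V\sqrt n}\nu\Big)^{1/4}\Big(\frac V\nu\Big)^{1/4}\nu^{-1/2}=n^{1/8}\sqrt V .
$$
Summing (D.2) over the $O(L^3)$ triples of summands gives
$$
|T[x,x,x]|\le CL^4\big(n^{-1/4}+n^{1/8}\sqrt V\big)\le C'L^8n^{-1/4}+\sqrt n\,V. \qquad ∎
$$

To prove (c), apply the construction from part (b) to
$$
p(x)=\frac12\Big(\frac1n\|x\|_4^4-\frac1{\bar m}T[x,x,x]\Big).
$$
In the null case, Lemma D.2 gives $p\ge-CL^8n^{-7/4}$ throughout $\Phi$ with probability $1-o(1)$.

In the planted case, Hoeffding's inequality gives $T[z,z,z]\ge\bar m\,n^{-1/4+\zeta}/2$ with probability $1-o(1)$. The attainable point $x=\theta z$ then has $p(x)\le-c_2n^{-7/4+\zeta}$ for a constant $c_2>0$.

Thus a minimizer with accuracy $\varepsilon=n^{-7/4}$ distinguishes the two cases for every fixed $\zeta\in(0,1/4)$. We may assume that $\sigma<4/7$. An algorithm with running time $2^{O(\varepsilon^{-4/7+\sigma})}\,\mathrm{poly}$ would then do this in time $2^{O(n^{1-7\sigma/4})}\le2^{n^{1-\sigma}}$ for large $n$. This contradicts the noisy 3XOR hypothesis. ∎
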